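# Asynchrony Makes Fair Vertical Federated Learning Dynamically Universal

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu et al. train fair models in vertical federated learning (VFL) with a descent–ascent algorithm. A server updates the multipliers of one fairness constraint, while an active party takes a variable number of local steps per round. The algorithm is analysed with vanishing step sizes but run with constant ones. We ask what its iterates can then do, and show that they can imitate any smooth dynamical system. Given a smooth map of a compact subset of $\mathbb R^d$ into its interior, we construct a logistic regression dataset with $2d+2$ features and a periodic schedule of one or two local steps. Observed once per period, the algorithm applies the given map forever, up to an arbitrarily small $C^1$ error. The cause is asynchrony: the Lagrangian is strongly convex on the region where the run settles, and with one step per round the algorithm converges linearly on the same data. We also show that every schedule converges when an explicit index is below $1$. For the published hyperparameters, and without convexity, universality already occurs at an index below $1.0003$.

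**Index Terms**—vertical federated learning, fairness, asynchronous min-max optimization, universality

## 1 Introduction

In VFL, organizations that hold different features of the same people train a joint model. Liu et al. [1] make that model fair by bounding its difference of equal opportunities (DEO) [2]. Their server performs ascent on the multipliers of the constraint, and each party performs descent on its own block of parameters. Parties that hold the labels, called active, may take several steps between two messages.

For example, suppose that a lender trains a scoring model with a retailer. The lender's machine is shared with other jobs, so it completes two steps in some rounds and one in others. Without the fairness constraint this is harmless, since every round of small steps lowers the loss. With the constraint, the loss no longer has to decrease.

The guarantee in [1] lets the primal step size and the dual regularization tend to zero, whereas the experiments hold both constant. This raises a question: *which dynamical systems can the algorithm, as it is actually run, become?*

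One would expect very few. The parties only take gradient steps, and they see the constraint through one scalar multiplier. That multiplier might sustain an oscillation, but it seems too little to direct a high-dimensional motion. Convexity should restrict the motion further.

Our contributions show that this expectation fails. First, a periodic schedule of one or two local steps can make the algorithm simulate any smooth map, on data where the synchronous algorithm converges linearly (Theorem 2). The varying speed pumps an oscillation, the oscillation acts as a clock, and the clock selects a sequence of convex potentials whose gradient steps compose to the target map. Second, we give a convergence condition valid for all schedules (Theorem 1), and show that universality begins almost exactly where it fails (Theorem 3). All three results cover the logistic model, initialization and hyperparameters of [1].

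Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the results and Section 5 concludes. The constructions are in the appendices.

## 2 Related Works

We first review descent–ascent methods and then earlier universality results.

### 2.1 Descent–Ascent and Asynchrony

The algorithm of [1] adds local steps to a method of Xu et al. [3]. Descent–ascent is known to find stationary points of nonconvex–strongly-concave problems when the ascent is fast enough [4]. Conditions of this kind go back to Brayton and Moser [5]. Theorem 1 uses a Lyapunov function of the type in [6], and its purpose is to obtain a nearly exact constant under arbitrary schedules. On the negative side, Hsieh et al. [7] exhibited spurious attracting cycles. Ha [8] used limit cycles to show that a quadratic time-scale ratio is necessary for nonconvex–PŁ games.

Hendrickson and Hale [9] showed that asynchronous primal–dual methods can fail when agents disagree about the multiplier. In our setting they always agree. Baelde [10] found parametric resonance in primal–dual learning, caused by mismatched constraint information in a changing environment. Our clock also uses this classical mechanism, but the problem is fixed and only the number of local steps varies. These works establish convergence or instability. They do not determine which dynamics can occur.

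### 2.2 Universality of Learning Dynamics

The closest result is that of Andrade et al. [11], inspired by Smale [12]. They approximate arbitrary flows by replicator dynamics, in a matrix game whose size depends on the target and the accuracy. Chatziafratis et al. [13] encode computations in online gradient descent through an externally supplied sequence of losses. Here the objective is fixed, the maximizing player uses one scalar, and the dimension is independent of the accuracy. We know of no earlier result in which asynchrony makes a contracting optimization method universal.

We borrow two devices. Rotating a vector by many projections is the quantum Zeno construction [14], and obtaining polynomials by differentiating ridge functions follows [15].

## 3 Problem Formulation

This section recalls the algorithm and defines what it means for it to simulate a map.

### 3.1 The Fair VFL Algorithm

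The data are $n$ samples $(X_i,y_i)\in\mathbb R^m\times\{\pm1\}$. Party $k$ holds a block of the features and the matching block $\theta_k$ of the model $\theta$. Let $\mathcal N^a,\mathcal N^b$ index the positive samples of the two protected groups. With $\ell(t)=\log(1+e^{-t})$ and $\mu=2/n$ as in [1], put

$$
L(\theta)=\frac1n\sum_{i=1}^n\ell(y_iX_i^T\theta)+\frac\mu2\|\theta\|^2,\qquad
D(\theta)=\sum_{i\in\mathcal N^a}\frac{\ell(X_i^T\theta)}{|\mathcal N^a|}-\sum_{i\in\mathcal N^b}\frac{\ell(X_i^T\theta)}{|\mathcal N^b|}.
$$

The task is to minimize $L$ subject to $|D|\le\varepsilon$. Its regularized Lagrangian is

$$
f(\theta,\lambda)=L+\lambda_1(D-\varepsilon)-\lambda_2(D+\varepsilon)-\tfrac c2\|\lambda\|^2 .
$$

The run starts from $\theta^{(0)}=0$ and $\lambda^{(0)}=0$. Round $t\ge0$ has two stages.

1. If $t\ge1$, the server sets $\lambda^{(t)}=[\lambda^{(t-1)}+\beta\nabla_\lambda f(\theta^{(t)},\lambda^{(t-1)})]_+$.
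2. In parallel, each party $k$ takes between $1$ and $Q_k$ gradient steps of size $1/\eta$ on $f(\cdot,\lambda^{(t)})$ in its own block. It keeps the other blocks at their values in $\theta^{(t)}$. The new blocks form $\theta^{(t+1)}$.

Passive parties have $Q_k=1$, and $Q=\max_kQ_k$. The step counts form the *schedule*, which is *synchronous* if they all equal $1$. Throughout, $\eta,\beta,c>0$ and $\varepsilon\in(0,\log2)$ are fixed, and

$$h=\beta c<1,\qquad \varrho=1-h.$$

The experiments of [1] have $\eta=100$, $\beta=0.1$, $c=10^{-3}$ and $\varepsilon\le0.5$, so $h=10^{-4}$.

### 3.2 Regions and Simulation

**Definition 1 (Index).** A *region* is a set $\Omega\times I$, where $\Omega=\prod_k\Omega_k$ is a product of convex sets and $I$ is an interval. Put

$$
G^2=\sup_\Omega\sum_kQ_k\|\nabla_kD\|^2,\qquad
M=\sup_{\theta\in\Omega,\,r\in I}\|\nabla^2(L+rD)(\theta)\|.
$$

The *index* of the region is

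$$\Gamma=\frac{G^2}{\eta\beta c^2}+\frac{QM}{\eta}.$$

A run *settles* in the region if, from some round on, $\lambda_1-\lambda_2\in I$ and every value of each block $\theta_k$, including local steps, lies in $\Omega_k$.

In our constructions $\lambda_2$ stays zero, so the *state* before round $t$ is $(\theta^{(t)},\lambda_1^{(t-1)})$. A *target* consists of a smooth map $\Phi:\mathbb R^d\to\mathbb R^d$, a compact set $S$ with $\Phi(S)\subset\operatorname{int}S$, and a point $x_0\in\operatorname{int}S$.

**Definition 2 (Simulation).** Let the schedule have period $N$, and let $T$ be the map on states given by rounds $2,\dots,N+1$. The run *$\xi$-simulates* a target if a translation, a permutation and a uniform rescaling of the state give coordinates $(x,e)$, with $x\in\mathbb R^d$, in which the following hold for $\mathcal B=S\times\{\|e\|\le1\}$:

1. $\lambda_2$ stays zero on all runs from $\mathcal B$, the map $T$ is smooth near $\mathcal B$, and $T(\mathcal B)\subset\operatorname{int}\mathcal B$.
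2. On $\mathcal B$, the map $T$ and its derivative are within $\xi$ of those of $(x,e)\mapsto(\Phi(x),0)$.
3. The state before round $2$ lies in $\mathcal B$, within $\xi$ of $(x_0,0)$.

Thus $d$ coordinates of the state, read every $N$ rounds, satisfy $\|x_{j+1}-\Phi(x_j)\|\le\xi$ for all $j$.

## 4 Main Results

We first identify a regime in which the schedule is harmless, and then show what can happen outside it.

### 4.1 Convergence Analysis

Let $P=\max_{\lambda\ge0}f(\cdot,\lambda)=L+(|D|-\varepsilon)_+^2/(2c)$.

**Theorem 1 (Convergence for Every Schedule).** *If a run settles in a region with $\Gamma<1$, then $(\theta^{(t)},\lambda^{(t)})$ converges, and the limit of $\theta^{(t)}$ is a critical point of $P$.*

*Proof.* With $g_1=D-\varepsilon$ and $g_2=-D-\varepsilon$, define the gap

$$\Delta=P-f=\frac1{2c}\sum_{i=1}^2\left[(c\lambda_i-g_i)^2-\min\{g_i,0\}^2\right].$$

Each summand is nonnegative. The dual step either multiplies $c\lambda_i-g_i$ by $\varrho$, or is clipped and makes the summand zero. Writing $\Delta_t=\Delta(\theta^{(t)},\lambda^{(t)})$ and $\Delta_t'=\Delta(\theta^{(t+1)},\lambda^{(t)})$, we get $\Delta_{t+1}\le\varrho^2\Delta_t'$.

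Consider a round $t$ after the run has settled. Let $\delta_{k,j}$ be the steps of party $k$, and put $r_k=\sum_j\|\delta_{k,j}\|$ and $a_t^2=\sum_kr_k^2/Q_k$. By the definition of $M$,

$$\langle\nabla_kf(\theta^{(t)},\lambda^{(t)}),\delta_{k,j}\rangle\le-\eta\|\delta_{k,j}\|^2+M\|\delta_{k,j}\|\sum_{i<j}\|\delta_{k,i}\|.$$

The sum over $j$ is at most $(-\eta/Q_k+M/2)r_k^2$. The descent lemma therefore gives

$$f(\theta^{(t+1)},\lambda^{(t)})-f(\theta^{(t)},\lambda^{(t)})\le-(\eta-QM)a_t^2 .$$

By Cauchy–Schwarz, $D$ changes by at most $Ga_t$. As a function of the real number $D$, the gap is nonnegative with a $1/c$-Lipschitz derivative. Hence $|\partial_D\Delta|\le\sqrt{2\Delta/c}$, and

$$\Delta_t'\le\Big(\sqrt{\Delta_t}+\frac{Ga_t}{\sqrt{2c}}\Big)^2\le\frac{\Delta_t}\varrho+\frac{G^2a_t^2}{2ch}.$$

For $W_t=P(\theta^{(t)})+\Delta_t/\varrho$, these bounds yield

$$W_{t+1}-W_t\le-(\eta-QM)a_t^2+(1+\varrho)\Big(\Delta_t'-\frac{\Delta_t}\varrho\Big)\le-\eta(1-\Gamma)a_t^2.\tag{1}$$

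They also yield $\Delta_{t+1}\le\varrho\Delta_t+Ca_t^2$, where $C$ denotes constants independent of $t$. Put $b_t=a_t+\sqrt{\Delta_t}$. Adding a small multiple of $\Delta_t$ to $W_t$ gives $V_t\ge0$ with $V_t-V_{t+1}\ge b_t^2/C$. So $b_t\to0$, and $V_t$ and $P(\theta^{(t)})$ have a common limit $P_\infty$.

The iterates are bounded because $P\ge\mu\|\theta\|^2/2$. The first local steps and the bound on $\partial_D\Delta$ give $\|\nabla P(\theta^{(t)})\|\le Cb_t$, so all accumulation points are critical.

Since $P$ is $C^1$ and subanalytic, it satisfies the Łojasiewicz inequality [16]. By compactness, $|P-P_\infty|^\vartheta\le C\|\nabla P\|$ near the set of accumulation points, for some $\vartheta\in[1/2,1)$. Thus $(V_t-P_\infty)^\vartheta\le Cb_t$ for large $t$, and concavity gives

$$(V_t-P_\infty)^{1-\vartheta}-(V_{t+1}-P_\infty)^{1-\vartheta}\ge b_t/C.$$

Hence $\sum b_t<\infty$ and $\theta^{(t)}$ converges. So does $\lambda^{(t)}$, because $\Delta_t\to0$ and $f$ is strongly concave in $\lambda$. ∎

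The hypothesis can be checked in advance. Take $\Omega=\mathbb R^m$ and $I=\{|r|\le\sqrt{(2\log2)/c}\}$, for which $G$ and $M$ are finite. If this region has $\Gamma<1$, induction with (1) gives $P(\theta^{(t)})\le W_0=\log2$. Then $|D|\le\varepsilon+\sqrt{2c\log2}$, which keeps both multipliers in $I$.

### 4.2 Universality Analysis

The next two theorems use one active and one passive party, each with $d+1$ features. They are proved in Appendix B.

**Theorem 2 (Universality from Asynchrony).** *Let $h\le10^{-3}$ and $Q=2$. For every target and every $\xi>0$, there are a dataset, a periodic schedule and a region $\Omega\times I$ with $\Gamma\le101$ and $M\le101h\eta$ such that:*

1. *$L+rD$ is strongly convex on $\Omega$, uniformly in $r\in I$.*
2. *The synchronous run settles in the region and converges linearly.*
3. *The run with the periodic schedule settles in the region, does not converge, and $\xi$-simulates the target.*

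Large steps are not responsible. The dimensionless step sizes $M/\eta$, $\beta G^2/\eta$ and $\beta c$ all tend to zero with $h$.

If convexity is dropped, a constant schedule suffices and the index can be brought close to $1$.

**Theorem 3 (Universality at the Threshold).** *Let $h\le1/2$ and $Q\ge1$, and let the active party always take $Q$ steps. For every target and every $\xi>0$, there is a dataset on which the run does not converge, $\xi$-simulates the target, and settles in a region with*

$$\Gamma\le\frac{1+h}{1-h}+\xi .$$

So for every $Q$, the constant in Theorem 1 is optimal up to the factor $(1+h)/(1-h)$. This factor is about $1.0002$ in the experiments of [1].

**Corollary 1 (Chaos).** *In both theorems, six features suffice for the derivative of $T^j$ to grow exponentially in $j$ at every point of $\mathcal B$. In particular, the run from zero has a positive Lyapunov exponent.*

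*Proof.* Take $S=\{x\in\mathbb C:0.9\le|x|\le1.1\}$ and $\Phi(x)=x^2/|x|^2$ near $S$, and let $\phi=\arg x$. Consider a tangent vector with $|d\phi|=1$ and norm at most $2$. Its image under the derivative of $T$ has $|d\phi|=2+O(\xi)$ and norm $2+O(\xi)$. For small $\xi$, the nonempty cone $\{\|\cdot\|\le2|d\phi|\}$ is therefore invariant, and $|d\phi|$ grows in it by a factor of at least $3/2$ per period. ∎

## 5 Conclusion

With constant parameters, the fair VFL algorithm converges under every schedule when its index is below $1$, and can simulate any smooth map just above that value. Strong convexity on the region visited does not remove the need for a small index, because varying between one and two local steps is enough for universality. The index decreases as $\beta$ increases towards $1/c$, so a faster dual update enlarges the safe regime.

These are worst-case results. In our datasets positive samples are rare and the features have very different scales. The motion occupies a small part of parameter space, where the loss and the DEO vary little. We give no bounds on $n$ or $N$ and make no claim about benchmark data. Random schedules, and the least index that permits universality under convexity, remain open.

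## Appendix A: Supporting Lemmas and Their Proofs

Write $w=(u,x,v,p)$, with $u,v\in\mathbb R$ and $x,p\in\mathbb R^d$, and put $z=(x,p)$. The active party holds $(u,x)$ and the passive party holds $(v,p)$. Let $e_1$ be the unit vector of the $u$-axis.

**Model iteration.** Given a smooth $F$ and $\gamma>0$, round $t$ of the *model iteration* first sets

$$s_t=\varrho s_{t-1}+\beta\gamma u_t .$$

Then the active party takes $q_t$ steps and the passive party one step on $F(w)+\gamma s_tu$, as in Section 3.1. The state is $(w_t,s_{t-1})$. This is the same algorithm for minimizing $F$ under the linear constraint $\gamma u=0$.

We treat two cases together.

- **Case A** (Theorem 2): $h\le10^{-3}$ and $M_0=\alpha'=100h\eta$.
- **Case T** (Theorem 3): $h\le1/2$, $M_0=\eta(\varrho^{-1/Q}-1)$ and $\alpha'=0$.

In Case T, concavity gives $QM_0\le\eta h/\varrho$. In both cases $M_0\le\eta$.

We begin with the single coordinate $u$ and $F=\alpha u^2/2$. A round with $q$ steps acts on $(u_t,s_{t-1})$ by a matrix $A_q(\alpha)$. With $\tau=1-\alpha/\eta$ and $k=\beta\gamma^2/\eta$,

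$$\det A_q=\varrho\tau^q,\qquad \operatorname{tr}A_q=\varrho+\tau^q-k(1+\tau+\dots+\tau^{q-1}).\tag{2}$$

**Lemma 1 (Oscillators).** *There is a sequence of choices of $\gamma$, of $\alpha<\alpha'$ and of an $N$-periodic schedule, with $N\to\infty$, such that:*

1. *The iteration with curvature $\alpha$ has an $N$-periodic solution in which $(u_t)$ has minimal period $N$.*
2. *$A_{q_{N-1}}(\alpha')\cdots A_{q_0}(\alpha')\to0$ along the sequence.*

*In Case T, $q_t=Q$, $\alpha=-M_0$ and $\gamma^2\to cM_0$. In Case A, $\gamma^2=50\eta\beta c^2$ and $\alpha>0$; the word $q_0\cdots q_{N-1}$ has letters in $\{1,2\}$, ends in $11$, and has a number of alternations tending to infinity.*

*Proof.* **Case T.** By (2), $A_Q(-M_0)$ has determinant $1$ and trace

$$2-\frac{h^2}{\varrho}\Big(\frac{\gamma^2}{cM_0}-1\Big).$$

For $N\ge3$, choose $\gamma$ so that the trace is $2\cos(2\pi/N)$. Then $\gamma^2\to cM_0$, and there is a periodic solution with $u_t=\cos(2\pi t/N)$. The matrix $A_Q(0)$ has determinant $\varrho$ and trace $1+\varrho-Qk$, where $Qk\to QhM_0/\eta\in(0,1/2]$. It converges to a matrix of spectral radius below $1$, which proves item 2.

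**Case A, contraction.** For $\alpha>0$,

$$u_{t+1}-u_t=-(1-\tau^{q_t})(u_t+\gamma s_t/\alpha).\tag{3}$$

Take $\alpha=\alpha'=2\gamma^2/c$ and the norm $\max\{|u|,\,2c|s|/(3\gamma)\}$. A state of norm at most $1$ leads to $|s_t|\le(3-h)\gamma/(2c)$ and $|u_{t+1}|\le\tau^{q_t}+\frac34(1-\tau^{q_t})$. So $A_1(\alpha')$ and $A_2(\alpha')$ are strict contractions in the same norm. This gives item 2 for any words with $N\to\infty$.

**Case A, resonance.** Take $\alpha=0$, and note that $k=50h^2$. Then $s_{t+1}=(1+\varrho-q_tk)s_t-\varrho s_{t-1}$. In the coordinates $(s_t,\sqrt\varrho\,s_{t-1})$, a round is $\sqrt\varrho\,B_q$, where

$$
B_q=\begin{pmatrix}2\cos\omega_q&-1\\1&0\end{pmatrix},\qquad
4\sin^2\frac{\omega_q}2=\frac{qk-(1-\sqrt\varrho)^2}{\sqrt\varrho}.
$$

Hence $\omega_1\ge7h$, $\omega_2\ge9.9h$, $\omega_q\le0.011$, and $r=\tan(\omega_2/2)/\tan(\omega_1/2)\ge\sqrt2$. Let $n_q$ be an integer nearest to $\pi/(2\omega_q)$. The identity

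$$B_q^j=\cos(j\omega_q)I+\frac{\sin(j\omega_q)}{\sin\omega_q}(B_q-\cos\omega_q\,I)$$

gives

$$
\operatorname{tr}(B_2^{n_2}B_1^{n_1})=2\cos n_1\omega_1\cos n_2\omega_2-(r+r^{-1})\sin n_1\omega_1\sin n_2\omega_2\le-2.12 .
$$

This product has determinant $1$, so its spectral radius exceeds $1.4$. Also $n_1+n_2\le0.39/h$, so $\varrho^{(n_1+n_2)/2}\ge0.8$. Therefore $E=A_2(0)^{n_2}A_1(0)^{n_1}$ has one eigenvalue of modulus above $1$ and one of modulus below $1$.

Let $\Pi$ be the spectral projection for the larger one. The numbers $\operatorname{tr}(A_1(0)^i\Pi)$ obey an invertible second-order recurrence and equal $1$ at $i=0$. So we can fix $i\in\{3,4\}$ for which this number is nonzero.

Consider the word $\mathsf w_j=(1^{n_1}2^{n_2})^j1^i$. For large $j$, its matrix $A_1(0)^iE^j$ has spectral radius above $1$. At curvature $\alpha'$ the radius is below $1$, so it equals $1$ at some $\alpha\in(0,\alpha')$. The determinant there lies in $(0,1)$, so $1$ or $-1$ is an eigenvalue. Repeating $\mathsf w_j$ thus admits a nonzero periodic solution.

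**Case A, length of the period.** Let $N$ be the minimal period of $(u_t)$. Then $s_t=\beta\gamma\sum_{l\ge0}\varrho^lu_{t-l}$ also has period $N$.

The last factor in (3) cannot vanish in two consecutive rounds $t,t+1$. If it did, then $u_{t+1}=u_t$ and $s_{t+1}=s_t$, so $cs_t=\gamma u_t=-\gamma^2s_t/\alpha$ and the solution would be zero. In particular $N>1$. Whenever the factor is nonzero, (3) determines $q_t$, so $q_{t+N}=q_t$.

The schedule has one long run of ones, of length $n_1+i$, per copy of $\mathsf w_j$. Shift its positions by $N$. The shifted window contains no two consecutive twos. Since $n_2\ge2$, its $n_1+i-2>n_1$ interior letters are all ones, so they lie in a long run. Thus $N$ is within $1$ of a multiple of $|\mathsf w_j|$, and $N\ge|\mathsf w_j|-1$.

Repeating only the first $N$ letters gives the same solution. A cyclic shift makes this word end in $11$. Letting $j\to\infty$ completes the proof. ∎

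**Lemma 2 (Clock).** *Let $\xi\in(0,1)$. For each choice in Lemma 1 with $N$ large enough, there is a smooth $F_0(u,v)$ whose model iteration has an $N$-periodic solution $(\bar u_t,\bar v_t,\bar s_t)$ such that:*

1. *$\bar v_0,\dots,\bar v_{N-1}$ are distinct.*
2. *Near this solution, the $N$-round map is affine with linear part of norm at most $\xi$.*
3. *$\|\nabla^2F_0\|\le M_0+\xi$ everywhere, and $F_0$ is strongly convex in Case A.*

*Proof.* Let $\mathcal U$ be the finite set of values of $u$ on the solution of Lemma 1, including local steps. Take a smooth compactly supported $\varphi$ with $\varphi(t)=t$ near $0$ and $-\epsilon_1\le\varphi'\le1$. Define $\psi$ by

$$\psi'(u)=\alpha u+(\alpha'-\alpha)\sum_{u'\in\mathcal U}\epsilon_2\,\varphi\Big(\frac{u-u'}{\epsilon_2}\Big),$$

with $\epsilon_2$ so small that the supports are disjoint. Then $\psi'(u)=\alpha u$ on $\mathcal U$ and $\psi''=\alpha'$ near $\mathcal U$. Everywhere, $\alpha-\epsilon_1(\alpha'-\alpha)\le\psi''\le\alpha'$.

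Put $F_0=\psi(u)+bv^2/2-\delta uv$ with $b\in[M_0/3,M_0/2]$. At $\delta=0$, the old solution with $v=0$ is still a solution. The $N$-round map near it is affine. Its linear part has two blocks: the product in item 2 of Lemma 1, and $(1-b/\eta)^N$. Both have norm below $\xi/2$ for large $N$.

For small $\epsilon_1$ and $\delta$, the solution therefore persists, items 2 and 3 hold, and

$$\bar v_t=\frac\delta\eta\sum_{l\ge0}(1-b/\eta)^lu_{t-1-l}+O(\delta^2).$$

Since $N$ is the minimal period of $(u_t)$, these $N$ series are distinct analytic functions of $b$. Choose $b$ where their values differ, and then take $\delta>0$ small. ∎

A *move* is the map on $z=(x,p)$ given by one round on a smooth potential $U(z)$, with $q$ steps in $x$ and one step in $p$. Fix $\kappa>0$. A move is *admissible* if $\|\nabla^2U\|\le\kappa$ everywhere and, in addition:

- in Case A, $q\in\{1,2\}$ and $U$ is convex;
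- in Case T, $q=Q$.

**Lemma 3 (Program).** *Finite compositions of admissible moves approximate $(x,p)\mapsto(\Phi(x),0)$ arbitrarily well in $C^1(S\times\{\|p\|\le1\})$.*

*Proof.* Let $\mathcal P$ be the closure of these compositions under $C^1$ convergence on compact sets. It is closed under composition.

For an allowed $q$, use the inner product with $\|z\|_q^2=\|x\|^2/q+\|p\|^2$. Let $Z$ be self-adjoint for it, and positive semidefinite in Case A. For large $J$, the potential $\eta\langle z,Zz\rangle_q/(2J)$ is admissible, and its move is $I-Z/J+O(J^{-2})$. Taking $J$-th powers shows that $e^{-Z}\in\mathcal P$. Hence $\mathcal P$ contains all $q$-orthogonal projections and the maps $tI$ with $0<t\le1$. In Case T it contains $tI$ for all $t>0$.

Now project successively onto the subspaces

$$\{(\sqrt q\cos\phi\;x,\ \sin\phi\;x):x\in\mathbb R^d\},\qquad \phi=0,\tfrac{\pi}{2J},\dots,\tfrac\pi2 .$$

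After the first projection, the $q$-norm is multiplied by $\cos^J(\pi/(2J))$, which tends to $1$. Using both orders of the projections shows that $\mathcal P$ contains

$$(x,p)\mapsto(0,x/\sqrt q)\qquad\text{and}\qquad(x,p)\mapsto(\sqrt q\,p,0).\tag{4}$$

In Case A, apply the first map with $q=1$ and then the second with $q=2$. The result is $(x,p)\mapsto(\sqrt2\,x,0)$, so changing speed lets convex potentials expand. Consequently, in both cases $(x,p)\mapsto(tx,0)$ belongs to $\mathcal P$ for every $t>0$.

Finally, let $\Psi$ be smooth, compactly supported and equal to $\langle p,\Phi(x)\rangle$ near $S\times\{0\}$. With $C\ge\sup\|\nabla^2\Psi\|$, the potential $\eta\delta(C\|z\|^2/2-\Psi)$ is convex, and it is admissible for small $\delta>0$. For $x$ near $S$, its move sends $(x,0)$ to a point with $p=\delta\Phi(x)$.

To obtain the required map, project onto $\{p=0\}$, make this move, apply the second map in (4), and multiply $x$ by $1/(\delta\sqrt q)$. ∎

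**Lemma 4 (Realization by Data).** *Let $\mathcal K\subset\{u>0\}$ and $\mathcal K'$ be compact sets of points $w$. Let $g$ be smooth near $\mathcal K$, and let $a,\xi>0$. There are $\sigma\in(0,\xi)$ and a dataset for which*

$$\tilde L(w)=\sigma^{-2}L(\sigma w),\qquad \tilde D(w)=\sigma^{-1}(D(\sigma w)-\varepsilon)$$

*satisfy $\|\tilde D-g\|_{C^2(\mathcal K)}\le\xi$ and $\|\nabla\tilde L+ae_1\|_{C^1(\mathcal K')}\le\xi$.*

*Proof.* On a large ball, consider the $C^2$-closed span of the functions $w\mapsto\ell(\omega^Tw)$. It contains their derivatives in $\omega$ at $\omega=0$. Since $\ell'(t)=(\tanh(t/2)-1)/2$, all even-order derivatives of $\ell$ at $0$ are nonzero. The span therefore contains all even polynomials, and hence all smooth even functions.

Because $\mathcal K\subset\{u>0\}$, the function $g$ agrees near $\mathcal K$ with a smooth even function. So some finite sum $\sum_j\pi_j\ell(\omega_j^Tw)$, with real coefficients, is within $\xi/2$ of $g$ in $C^2(\mathcal K)$.

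Choose the positive samples as follows. The feature vector $\omega_j/\sigma$ makes up a fraction $\sigma|\pi_j|$ of $\mathcal N^a$ if $\pi_j>0$, and of $\mathcal N^b$ otherwise. The vector $Je_1/\sigma$ makes up a fraction

$$\pi_*=\varepsilon/\log2+\sigma\textstyle\sum_j\pi_j$$

of $\mathcal N^b$. All other positive samples have zero features. These fractions are valid for small $\sigma$, and they give

$$\tilde D(w)=\sum_j\pi_j\ell(\omega_j^Tw)-\frac{\pi_*}\sigma\,\ell(Ju).$$

For fixed $\sigma$, the last term tends to zero in $C^2(\mathcal K)$ as $J\to\infty$. Fix a large $J$, and round the fractions to nearby rationals to get a finite set of positive samples.

Now add negative samples with feature vector $-2a\sigma e_1$. As their number grows, $\mu=2/n\to0$ and $\tilde L\to\sigma^{-2}\ell(2a\sigma^2u)$ in $C^2(\mathcal K')$. The gradient of this limit is $-ae_1+O(\sigma^2)$ in $C^1(\mathcal K')$, which suffices if $\sigma$ was chosen small enough. ∎

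## Appendix B: Proofs of Theorems 2 and 3

We first prove a version for smooth objectives. In it, the constraint is linear and all bounds are global. We may assume that $\xi$ is smaller than $1$, than $\eta/4$, and than the distance from $\Phi(S)\cup\{x_0\}$ to the complement of $S$. Then the invariance of $\mathcal B$ follows from item 2 of Definition 2.

**Theorem 4 (A Smooth Variant of Theorems 2 and 3).** *In each case, take $\gamma$ and the schedule from Lemma 1 with $N$ sufficiently large. There is a smooth $F$ on $\mathbb R^{2d+2}$, with $\|\nabla^2F\|\le M_0+\xi$, such that after a translation the $N$-round map of the model iteration is within $\xi$ of $(x,e)\mapsto(\Phi(x),0)$ in $C^1(\mathcal B)$. In Case A, $F$ is globally strongly convex and the synchronous round is a global contraction.*

*Proof.* Fix a smooth cutoff $\zeta(z)$ equal to $1$ for $\|z\|\le2$ and to $0$ for $\|z\|\ge3$. There is a constant $C_0$, depending only on $\zeta$, with this property: if $\|\nabla^2U\|\le\kappa$, then $\zeta(z/\rho)U(z)$ has Hessian norm at most $C_0\kappa$ for all large $\rho$.

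Fix also a smooth convex function $B(z)$ that vanishes for $\|z\|\le1$, has $\nabla^2B\succeq I$ for $\|z\|\ge2$, and has Hessian norm at most some $C_1$. Choose $\kappa$ with $C_0(1+C_1)\kappa\le M_0/2$.

Take a composition from Lemma 3 with error at most $\xi/4$. For large $N$, its moves can be assigned, in order, to rounds $t\in\{0,\dots,N-1\}$ with the right step counts. Call their potentials $U_t$, and put $U_t=0$ in the remaining rounds.

Take the clock of Lemma 2 with error $\xi/4$. Choose smooth functions $\chi_t:\mathbb R\to[0,1]$ with disjoint compact supports and $\chi_t=1$ near $\bar v_t$. Define

$$
F(w)=R^2F_0\Big(\frac uR,\frac vR\Big)+\sum_t\chi_t\Big(\frac vR\Big)\zeta\Big(\frac z\rho\Big)U_t(z)+C_0\kappa\rho^2B\Big(\frac z\rho\Big)+\frac\nu2\|z\|^2 .
$$

We choose $\nu$, $\rho$ and $R$ in that order. Take $\nu\in(0,M_0/2)$ so small that adding $\nu\|z\|^2/2$ to all $N$ potentials changes the composition by at most $\xi/4$ in $C^1$. Take $\rho$ large enough for the cutoff bound, and so that $\|z\|<\rho$ throughout this composition on inputs from $S\times\{\|p\|\le1\}$. Finally let $R$ be large.

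**Simulation.** Let $e$ consist of $p$ and the deviation of $(u,v,s)$ from $R(\bar u_0,\bar v_0,\bar s_{-1})$. We argue by induction over the $N$ rounds of a run from $\mathcal B$. In round $t$, the clock coordinates divided by $R$ are within $O(1/R)$ of the periodic solution. So $\chi_t(v/R)$ is locally $1$, and the other $\chi_{t'}$ are locally $0$. The clock and $z$ therefore evolve independently, and $z$ makes the move of $U_t+\nu\|z\|^2/2$. By Lemmas 2 and 3, the total $C^1$ error is at most $\xi$.

**Curvature.** The functions $\zeta(z/\rho)U_t(z)$ and their gradients are bounded. Hence, uniformly in $w$, the matrix $\nabla^2F$ is within $O(1/R)$ of the block-diagonal matrix with blocks $\nabla^2F_0$ and $\nabla_z^2F$. The second block has norm at most $M_0$.

In Case A the second block is also at least $\nu I$. For $\|z\|\le2\rho$ this follows from the convexity of $U_t$, and elsewhere from the term containing $B$. The claims about $\nabla^2F$ follow for large $R$.

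**Synchronous contraction.** In Case A, put $H=\nabla^2F(w)$. A synchronous round maps a tangent vector $(\dot w,\dot s)$ to

$$\dot s'=\varrho\dot s+\beta\gamma\dot u,\qquad \dot w'=\dot w-(H\dot w+\gamma\dot s'e_1)/\eta .$$

We have $2\gamma\dot s'\dot u=2\dot s'(\dot s'-\varrho\dot s)/\beta\ge(1/\beta+c)\dot s'^2-\varrho\dot s^2/\beta$. Since $\|H\|\le\eta/2$ and $2\gamma^2\le\eta c$, we also have $\|H\dot w+\gamma\dot s'e_1\|^2/\eta\le\dot w^TH\dot w+c\dot s'^2$. Expanding $\eta\|\dot w'\|^2$ gives

$$\eta\|\dot w'\|^2+\dot s'^2/\beta\le\eta\|\dot w\|^2-\dot w^TH\dot w+\varrho\dot s^2/\beta .$$

So the round is a uniform contraction in the norm $(\eta\|w\|^2+s^2/\beta)^{1/2}$. ∎

*Proof of Theorems 2 and 3.* Apply Theorem 4 with a sufficiently small error and a sufficiently large $N$. Let $(w_*,s_*)$ be the state with coordinates $(x_0,0)$.

In Case A, let $\mathcal E$ be a closed ball in the contraction norm, centred at the synchronous fixed point, with $(w_*,s_*)$ in its interior. The synchronous round maps $\mathcal E$ into its interior.

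Choose a compact region $\Omega_0\times I_0$ whose interior contains everything visited in $N$ rounds from $\mathcal B$, including local steps. In Case A, let its interior contain $\mathcal E$ as well.

**Step 1: an inequality constraint.** For large $\Lambda$, consider the objective $-\Lambda\gamma u$ and the constraint $g\le0$, where near $\Omega_0$

$$g(w)=c\Lambda+\gamma u+F(w)/\Lambda .$$

Write the multiplier as $\Lambda+s$. It is positive for $s\in I_0$, so the projection is inactive. The dual update and the primal gradient are

$$s\mapsto\varrho s+\beta\gamma u+\beta F/\Lambda\qquad\text{and}\qquad \gamma se_1+(1+s/\Lambda)\nabla F .$$

As $\Lambda\to\infty$, both converge in $C^1(\Omega_0\times I_0)$ to those of the model iteration, and $\nabla g\to\gamma e_1$.

**Step 2: the initialization.** Start the word of Lemma 1 at round $2$ and extend it periodically backwards. Rounds $0$ and $1$ then have the same step count $q$, which is $1$ in Case A and $Q$ in Case T.

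Put $l=\Lambda\gamma/\eta$, and translate $\Omega_0$ and $g$ so that $w_*$ moves to $2ql\,e_1$. Near the closed unit balls around the points $jl\,e_1$ with $q\le j<2q$, define $g$ to be the constant $(\Lambda+s_*)/\beta$. For large $\Lambda$, these balls and the translated $\Omega_0$ are disjoint and lie in $\{u>0\}$. Let $\mathcal K$ be their union, and fix $\Lambda$.

In round $0$ the multiplier is zero, so the run moves from $0$ to $ql\,e_1$. In round $1$ the multiplier becomes $\Lambda+s_*$. Since $\nabla g=0$ at the points used in that round, the run moves on to $2ql\,e_1$. It thus begins round $2$ in the desired state. In Case A, the synchronous run does the same.

**Step 3: the dataset.** Apply Lemma 4 to $g$ and $\mathcal K$, with $a=\Lambda\gamma$ and with $\mathcal K'$ a large ball. Use the variables $w=\theta/\sigma$ and $r=\lambda_1/\sigma$. For small $\sigma$ we have $D=\varepsilon+\sigma\tilde D>0$ on $\mathcal K$, so $\lambda_2$ stays zero. The algorithm is then exactly

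$$r\mapsto[\varrho r+\beta\tilde D(w)]_+,$$

followed by steps of size $1/\eta$ on $\tilde L+r\tilde D$. Moreover,

$$\nabla_\theta D=\nabla_w\tilde D,\qquad \nabla_\theta^2(L+\lambda_1D)=\nabla_w^2(\tilde L+r\tilde D).\tag{5}$$

The state after two rounds depends continuously on $(\nabla\tilde L,\tilde D)\in C^1\times C^2$. So do the $N$-round map in $C^1(\mathcal B)$ and the synchronous round in $C^1(\mathcal E)$. If the errors in Steps 1 and 3 are small enough, the run therefore $\xi$-simulates the target and settles in the image $\Omega\times I$ of $\Omega_0\times I_0$. It does not converge, because its clock visits the disjoint supports of all the $\chi_t$ in every period.

In Case A, the synchronous round remains a contraction of $\mathcal E$ into itself, which gives linear convergence. Strong convexity on the region persists by (5).

Finally, (5) shows that $G^2$ is arbitrarily close to $Q\gamma^2$, and that $M$ exceeds $M_0$ by arbitrarily little. Up to an arbitrarily small error, $\Gamma$ is therefore at most

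$$
100+200h<101\quad\text{in Case A},\qquad
\frac{QM_0}{\eta h}(1+h)\le\frac{1+h}{1-h}\quad\text{in Case T}.
$$

This proves both theorems. ∎
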